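\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Short Proofs for Min-Max Optimization under Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed min-max algorithms often have to work with stale gradients. Adibi, Mitra, and Hassani proved three convergence theorems for Extra-Gradient and Gradient Descent-Ascent in this setting, by carrying a delay-induced error through the analysis of the undelayed methods. We show that the undelayed analysis is not needed. Each theorem follows in a few lines from the optimality condition of a single projection. Our proofs are self-contained, use the same algorithms and step-sizes, and give sharper bounds. The original Extra-Gradient bound needs an unstated lower bound on the diameter of the domain, and we show that it is false without one. We prove a bound for every diameter, which implies the original one wherever the original proof is valid.
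\end{abstract}

\section{Introduction}
Saddle-point problems arise in games, robust optimization, and adversarial training. Large instances are solved on distributed systems, where a gradient may be out of date by the time it is used. Adibi, Mitra, and Hassani~\cite{amh} gave finite-time guarantees for delayed versions of the Extra-Gradient (\texttt{EG}) method~\cite{korpelevich} and of Gradient Descent-Ascent (\texttt{GDA})~\cite{nedic}, which they call \texttt{DEG} and \texttt{DGDA}. They write the stale gradient as the current gradient plus an error, and track this error through the analysis of the undelayed algorithm. This takes ten lemmas, six of which rely on other papers for their proofs. Later work has treated delayed stochastic approximation~\cite{sa}, optimistic methods for bilinear games with delayed feedback~\cite{fujimoto}, and the optimal complexity under a constant delay when the algorithm may schedule its own queries~\cite{censor}. We know of no other proof of the three theorems of~\cite{amh}. The aim of this paper is to give short proofs of all three.

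\subsection{Summary of Main Results}
Below, $T$ is the number of iterations and $\tau$ is the maximum delay. Our theorems are numbered as in~\cite{amh}, and Table~\ref{tab:1} compares the two sets of results.

$\bullet$ In Section~\ref{sec:DEG}, we prove the $O(\sqrt{\tau/T})$ bound for \texttt{DEG} on convex-concave functions by one chain of four inequalities. The chain measures progress at the new iterate instead of the mid-point, so the cancellation on which the classical \texttt{EG} analysis rests is never used. The bound printed in~\cite{amh} requires a correction: its proof needs the diameter $D$ to be at least about $0.96$, and it fails for small $D$ (Proposition~\ref{prop:small}). Theorem~\ref{thm:DEG} holds for all $D$, and gives the printed bound for $D\geq 2/3$.

$\bullet$ In Section~\ref{sec:CC}, a similar chain handles \texttt{DGDA} on an unbounded domain. It uses neither smoothness nor a bound on the iterates. Such a bound, which is the longest step of the original proof, comes out as a by-product.

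$\bullet$ In Section~\ref{sec:SC}, a short induction gives linear convergence of \texttt{DGDA} on strongly convex-strongly concave functions. At the original step-size, it improves the exponent by a factor of $6\tau$.

The tools we use are known. Reading a first-order method as an inexact proximal point method~\cite{rockafellar} is the approach of Mokhtari, Ozdaglar, and Pattathil~\cite{mokhtari}. It appears in~\cite{amh} as an informal explanation of divergence, and in~\cite{fujimoto} for a different delayed algorithm. Applying convexity at the stale point, as we do in Section~\ref{sec:CC}, is standard for delayed subgradient methods in minimization~\cite{nbb,langford}. Bounding the effect of a delay by the distances to the solution over the last $2\tau$ steps, as we do in Section~\ref{sec:SC}, follows~\cite{faj,fj} and~\cite{amh}. An inductive proof with an exponent of order $1/\tau$ was given in~\cite{sa}, for convergence to a noise ball. Our contribution is the shorter route to the theorems of~\cite{amh}, and the correction to the first of them.

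\begin{table*}[t]
\caption{Comparison with~\cite{amh} at the step-sizes chosen there. Here $\eta=\sqrt{GL\tau/T}$ and $\rho=1-\mu^4/(3072L^6\tau^2)$. The first row lists the bound that the proof in~\cite{amh} establishes; it is printed there as $10D^2\eta$.}
\label{tab:1}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|lll}
\hline
Result & Bound in~\cite{amh} & Bound here & Steps that are no longer needed\\
\hline\hline
Theorem~\ref{thm:DEG} & $\sqrt{24}\,(D^2+D)\,\eta$ & $\sqrt{24}\,(D^2+\tfrac23D)\,\eta$ & Perturbed \texttt{EG} inequality, four error vectors, condition $T\geq L$\\
Theorem~\ref{thm:CC} & $44B\eta$ & $33B\eta$ & Gradient error bound, Gronwall-type bound on the iterates\\
Theorem~\ref{thm:SC} & $\rho^{(k-1)/(6\tau)}\,r_1$ & $\rho^{k-1}r_1$ & Co-coercivity, expansion of squares, quoted recursion lemma\\
\hline
\end{tabular}
\end{table*}

\section{Problem Setting}
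This section recalls the setting of~\cite{amh} and proves the two textbook facts that we need.

\textbf{The problem.} Let $\X\subseteq\mathbb{R}^m$ and $\Y\subseteq\mathbb{R}^n$ be nonempty closed convex sets, and let $\Pi$ be the Euclidean projection onto $\Z=\X\times\Y$. The function $f:\Z\to\mathbb{R}$ is continuously differentiable, convex in $x$, and concave in $y$. A saddle point is a point $z^*=[x^*;y^*]\in\Z$ such that $f(x^*,y)\leq f(x^*,y^*)\leq f(x,y^*)$ for all $x\in\X$ and $y\in\Y$. For $z=[x;y]$, put
$$\Phi(z)=[\nabla_xf(x,y);\,-\nabla_yf(x,y)].$$
Each result will say which of the following assumptions it uses.

\begin{Assumption}\label{ass:G}
For some $G>1$, both $\|\nabla_xf\|$ and $\|\nabla_yf\|$ are at most $G$ on $\Z$.
\end{Assumption}

\begin{Assumption}\label{ass:L}
For some $L>1$, each $g\in\{\nabla_xf,\nabla_yf\}$ satisfies $\|g(x,y)-g(x',y')\|\leq L(\|x-x'\|+\|y-y'\|)$ on $\Z$.
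\end{Assumption}

Write $M=\sqrt2\,G$. The two assumptions give, respectively,
$$\|\Phi(z)\|\leq M\quad\text{and}\quad\|\Phi(z)-\Phi(z')\|\leq 2L\|z-z'\|.$$

\textbf{The delayed algorithms.} Fix an integer $\tau\geq1$ (called $\tau_{\max}$ in~\cite{amh}). The delays $\tau_k$ and $\hat\tau_k$ are arbitrary integers between $0$ and $\min\{\tau,k-1\}$. Given $z_1\in\Z$ and a step-size $\alpha>0$, both algorithms iterate
\begin{equation}
z_{k+1}=\Pi\big(z_k-\alpha\Phi(w_k)\big),
\label{eq:step}
\end{equation}
and they differ only in the stale point $w_k$. For \texttt{DGDA}, $w_k=z_{k-\tau_k}$. For \texttt{DEG}, $w_k=\hat z_{k-\hat\tau_k}$, where the mid-points are\footnote{We correct two misprints in~\cite{amh}. The second $y$-update of \texttt{DEG} should use $\nabla_yf$. The averages in Theorem~2 should be over the iterates, since \texttt{DGDA} has no mid-points.}
\begin{equation}
\hat z_k=\Pi\big(z_k-\alpha\Phi(z_{k-\tau_k})\big).
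\label{eq:mid}
\end{equation}

\subsection{Two Elementary Inequalities}
For a comparison point $u=[x';y']\in\Z$, define
$$h_u(z)=f(x,y')-f(x',y),\qquad d_k=\|z_k-u\|.$$
The duality gap of $z$ is the supremum of $h_u(z)$ over $u\in\Z$.

\begin{lemma}\label{lem:h}
The function $h_u$ is convex, and for all $z\in\Z$,
\begin{equation}
h_u(z)\leq\ip{\Phi(z)}{z-u}.
\label{eq:convex}
\end{equation}
Under Assumption~\ref{ass:G}, $h_u$ is also $M$-Lipschitz.
\end{lemma}
\begin{proof}
The terms $f(x,y')$ and $-f(x',y)$ are convex in $x$ and $y$, respectively, and each is $G$-Lipschitz under Assumption~\ref{ass:G}. For~\eqref{eq:convex}, add the tangent inequalities $f(x,y)-f(x',y)\leq\ip{\nabla_xf(x,y)}{x-x'}$ and $f(x,y')-f(x,y)\leq\ip{\nabla_yf(x,y)}{y'-y}$.
\end{proof}

\begin{lemma}\label{lem:proj}
The update~\eqref{eq:step} satisfies
\begin{equation}
\begin{aligned}
\alpha\ip{\Phi(w_k)}{z_{k+1}-u}&\leq d_{k+1}(d_k-d_{k+1})\\
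&\leq\tfrac12(d_k^2-d_{k+1}^2).
\end{aligned}
\label{eq:proj}
\end{equation}
\end{lemma}
\begin{proof}
By the optimality condition of the projection, the left side is at most $\ip{z_k-z_{k+1}}{z_{k+1}-u}$, which equals $\ip{z_k-u}{z_{k+1}-u}-d_{k+1}^2$. The last inner product is at most $d_kd_{k+1}\leq\frac12(d_k^2+d_{k+1}^2)$.
\end{proof}

\section{Analysis of \texttt{DEG} for Convex-Concave Functions}
\label{sec:DEG}
In this section, $\X$ and $\Y$ are bounded, and $D$ is the larger of their diameters. Hence $\Z$ has diameter at most $R=\sqrt2\,D$.

\textbf{Key Idea.} If $w_k$ were equal to $z_{k+1}$, then~\eqref{eq:step} would be the proximal point method, and~\eqref{eq:convex} and~\eqref{eq:proj} would bound $h_u(z_{k+1})$ by a telescoping term. In fact, $w_k$ lies within $O(\alpha\tau)$ of $z_{k+1}$, and the output point $\hat z_k$ lies within $O(\alpha)$ of it. We therefore work at $z_{k+1}$ and pay for these two distances.

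\begin{theorem}\label{thm:DEG}
Let Assumptions~\ref{ass:G} and~\ref{ass:L} hold. For any $\alpha>0$ and $T\geq1$, the average $[\bar x_T;\bar y_T]=\frac1T\sum_{k=1}^T\hat z_k$ of the \texttt{DEG} mid-points satisfies
\begin{equation}
\max_{y\in\Y}f(\bar x_T,y)-\min_{x\in\X}f(x,\bar y_T)\leq\frac{D^2}{\alpha T}+16\alpha GLD\tau.
\label{eq:DEG}
\end{equation}
For $\alpha=1/\sqrt{24GL\tau T}$, the right side equals
$$\sqrt{24}\,\Big(D^2+\frac23D\Big)\sqrt{\frac{GL\tau}{T}},$$
which is at most $10D^2\sqrt{GL\tau/T}$ whenever $D\geq2/3$.
\end{theorem}
\begin{proof}
Since $\Pi$ is non-expansive, $z_{j+1}$ and $\hat z_j$ are both within $\alpha M$ of $z_j$. At most $\tau+2\leq3\tau$ such moves lead from $w_k$ to $z_{k+1}$, so
\begin{equation}
\|z_{k+1}-w_k\|\leq3\alpha M\tau.
\label{eq:far}
\end{equation}
The steps~\eqref{eq:step} and~\eqref{eq:mid} start from the same point, so
\begin{equation}
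\|\hat z_k-z_{k+1}\|\leq\alpha\|\Phi(z_{k-\tau_k})-\Phi(w_k)\|\leq2\alpha LR.
\label{eq:near}
\end{equation}
Thus, for every $u\in\Z$,
\begin{align*}
h_u(\hat z_k)&\overset{(a)}\leq h_u(z_{k+1})+2\alpha LMR\\
&\overset{(b)}\leq\ip{\Phi(z_{k+1})}{z_{k+1}-u}+2\alpha LMR\\
&\overset{(c)}\leq\ip{\Phi(w_k)}{z_{k+1}-u}+(6\tau+2)\alpha LMR\\
&\overset{(d)}\leq\frac{d_k^2-d_{k+1}^2}{2\alpha}+8\alpha LMR\tau.
\end{align*}
Here, (a) uses~\eqref{eq:near} and that $h_u$ is $M$-Lipschitz; (b) is~\eqref{eq:convex}; (c) uses~\eqref{eq:far}, that $\Phi$ is $2L$-Lipschitz, and $d_{k+1}\leq R$; and (d) uses~\eqref{eq:proj} and $\tau\geq1$. Now average over $k=1,\dots,T$. Since $h_u$ is convex, $d_1^2\leq2D^2$, and $MR=2GD$, maximizing over $u$ gives~\eqref{eq:DEG}. The last claim follows from $2\sqrt{24}<10$.
\end{proof}

\textbf{Discussion.} The classical analysis of \texttt{EG}~\cite{korpelevich,nemirovski} combines the optimality conditions of both projections, and cancels a cross term against two negative squares. This needs $\alpha=O(1/L)$, which is why~\cite{amh} assumes $T\geq L$. The proof above uses one optimality condition and no such cancellation. It does not even use the bound on the first delay $\tau_k$.

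The proof in~\cite{amh} arrives at~\eqref{eq:DEG} with $24$ in place of $16$, that is, at $\sqrt{24}\,(D^2+D)\sqrt{GL\tau/T}$. Theorem~\ref{thm:DEG} is sharper for every $D>0$. The statement in~\cite{amh} then replaces $\sqrt{24}\,(D^2+D)$ by $10D^2$, which requires $D\geq\sqrt{24}/(10-\sqrt{24})\approx0.96$. The next example, which our proofs do not depend on, shows that some restriction is unavoidable.

\begin{proposition}\label{prop:small}
There is no absolute constant $C$ such that, under Assumptions~\ref{ass:G} and~\ref{ass:L} with $T\geq L$ and $\alpha=1/\sqrt{24GL\tau T}$, the gap in~\eqref{eq:DEG} is always at most $CD^2\sqrt{GL\tau/T}$.
\end{proposition}
\begin{proof}
For a large integer $L$, take $f(x,y)=Lx^2/2$ and $\X=\Y=[-1/L,1/L]$, so that $D=2/L$. Let $G=2$, $T=\tau=L$, $x_1=1/L$, and $\tau_k=\hat\tau_k=k-1$. Then $\alpha L=1/\sqrt{48L}$. The only $x$-gradients ever used are $Lx_1=1$ and $L\hat x_1=1-\alpha L\geq1/2$. Hence $x_k=\hat x_k=-1/L$ once $(k-1)\alpha/2\geq2/L$, that is, for $k\geq1+4\sqrt{48L}$. It follows that $L\bar x_T\to-1$ as $L\to\infty$. The gap is therefore $L\bar x_T^2/2=(1+o(1))/(2L)$, whereas $D^2\sqrt{GL\tau/T}=4\sqrt2\,L^{-3/2}$.
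\end{proof}

\section{Analysis of \texttt{DGDA} for Convex-Concave Functions}
\label{sec:CC}
From now on, as in~\cite{amh}, $\Z=\mathbb{R}^{m+n}$ and $z^*$ is a saddle point of $f$. Put $r_k=\|z_k-z^*\|$, and let
$$B=\max\{r_1^2,G\},\qquad\mathcal{H}=\{z:\|z-z^*\|^2\leq10B\}.$$

\textbf{Key Idea.} The left side of~\eqref{eq:proj} pairs a gradient at $w_k$ with a displacement at $z_{k+1}$. In Section~\ref{sec:DEG}, we moved the gradient to $z_{k+1}$, at a cost proportional to the diameter. Here we move the displacement to $w_k$, at a cost that does not depend on where the iterates are.

\begin{theorem}\label{thm:CC}
Let Assumption~\ref{ass:G} hold. Let $L\geq1$ be any number, for instance the constant in Assumption~\ref{ass:L}, and let $\alpha=1/(2\sqrt{LG\tau T})$. Then the \texttt{DGDA} iterates $z_1,\dots,z_T$ and their average $[\bar x_T;\bar y_T]$ lie in $\mathcal{H}$, and
$$\max_{y:(\bar x_T,y)\in\mathcal{H}}f(\bar x_T,y)-\min_{x:(x,\bar y_T)\in\mathcal{H}}f(x,\bar y_T)\leq33B\sqrt{\frac{GL\tau}{T}}.$$
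\end{theorem}
\begin{proof}
Each step has length at most $\alpha M$, so $\|z_k-w_k\|\leq\alpha M\tau$ and $\|z_{k+1}-w_k\|\leq2\alpha M\tau$. Thus, for every $u$,
\begin{equation}
\begin{aligned}
h_u(z_k)&\overset{(a)}\leq\ip{\Phi(w_k)}{w_k-u}+\alpha M^2\tau\\
&\overset{(b)}\leq\ip{\Phi(w_k)}{z_{k+1}-u}+3\alpha M^2\tau\\
&\overset{(c)}\leq\frac{1}{2\alpha}\Big(d_k^2-d_{k+1}^2+\frac{3B}{T}\Big).
\end{aligned}
\label{eq:CC}
\end{equation}
Here, (a) uses that $h_u$ is $M$-Lipschitz, and then~\eqref{eq:convex} at $w_k$; (b) uses $\|\Phi(w_k)\|\leq M$; and (c) uses~\eqref{eq:proj} and $6\alpha^2M^2\tau=3G/(LT)\leq3B/T$.

For $u=z^*$, the left side of~\eqref{eq:CC} is non-negative. Summing gives $r_k^2\leq r_1^2+3B\leq4B$ for $k\leq T$, which proves the first claim. For any $u=[x;y]$, averaging~\eqref{eq:CC} and using the convexity of $h_u$ gives
$$f(\bar x_T,y)-f(x,\bar y_T)\leq\frac{d_1^2+3B}{2\alpha T}=(d_1^2+3B)\sqrt{\frac{GL\tau}{T}}.$$
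If $(\bar x_T,y)$ and $(x,\bar y_T)$ lie in $\mathcal{H}$, then $\|u-z^*\|^2\leq20B$, and so $d_1^2\leq(1+\sqrt{20})^2B\leq30B$.
\end{proof}

\textbf{Discussion.} Theorem~\ref{thm:CC} is the second theorem of~\cite{amh}, with $33$ in place of $44$ and without Assumption~\ref{ass:L}. In the original proof, the gradient error multiplies $\|z_k-u\|$, so the iterates must first be bounded by a separate recursion. No such product occurs in~\eqref{eq:CC}.

\section{Analysis of \texttt{DGDA} for Strongly Convex-Strongly Concave Functions}
\label{sec:SC}
We keep $\Z=\mathbb{R}^{m+n}$, so that $\Phi(z^*)=0$, and replace Assumption~\ref{ass:G} by the following.

\begin{Assumption}\label{ass:mu}
For some $\mu>0$, $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.
\end{Assumption}

The tangent inequalities now add $\frac\mu2\|z-u\|^2$ to the left side of~\eqref{eq:convex}. Exchanging $z$ and $u$, adding, and using $h_z(u)=-h_u(z)$, we get the familiar inequality
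\begin{equation}
\mu\|z-u\|^2\leq\ip{\Phi(z)-\Phi(u)}{z-u}.
\label{eq:mono}
\end{equation}
In particular, $\mu\leq2L$ under Assumption~\ref{ass:L}.

\textbf{Key Idea.} We again move the gradient to $z_{k+1}$. Every term then contains the factor $r_{k+1}$, and cancelling it leaves an inequality that is linear in the distances.

\begin{theorem}\label{thm:SC}
Let Assumptions~\ref{ass:L} and~\ref{ass:mu} hold, and let $0<\alpha\leq\mu/(64L^2\tau)$. Then, for all $k\geq1$, \texttt{DGDA} satisfies
\begin{equation}
r_k\leq(1-\alpha\mu/2)^{k-1}r_1.
\label{eq:SC}
\end{equation}
In particular, the step-size $\alpha=\mu^3/(1536L^6\tau^2)$ gives
$$r_k\leq\Big(1-\frac{\mu^4}{3072L^6\tau^2}\Big)^{k-1}r_1.$$
\end{theorem}
\begin{proof}
Take $u=z^*$. By~\eqref{eq:mono}, the first inequality in~\eqref{eq:proj}, and the Lipschitz continuity of $\Phi$,
\begin{align*}
\alpha\mu r_{k+1}^2&\leq\alpha\ip{\Phi(z_{k+1})}{z_{k+1}-z^*}\\
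&\leq r_{k+1}\big(r_k-r_{k+1}+2\alpha L\|z_{k+1}-w_k\|\big).
\end{align*}
Hence, whether or not $r_{k+1}=0$,
\begin{equation}
(1+\alpha\mu)r_{k+1}\leq r_k+2\alpha L\|z_{k+1}-w_k\|.
\label{eq:linear}
\end{equation}

We prove~\eqref{eq:SC} by induction; the case $k=1$ is trivial. Assume it up to index $k$, and put $\rho=1-\alpha\mu/2$ and $b=\rho^{k-1}r_1$. Since $\mu\leq2L$, we have $\alpha\mu\tau\leq1/16$, so $\rho^{2\tau}\geq1-\alpha\mu\tau\geq1/2$. Thus $r_t\leq2b$ for all indices $t\geq1$ in the window $[k-2\tau,k]$. The vector $z_{k+1}-w_k$ is a sum of at most $\tau+1\leq2\tau$ steps $-\alpha\Phi(z_t)$ with $t$ in this window, and each has length at most $2\alpha Lr_t\leq4\alpha Lb$. So~\eqref{eq:linear} gives
\begin{align*}
(1+\alpha\mu)r_{k+1}&\leq(1+16\alpha^2L^2\tau)\,b\\
&\leq(1+\alpha\mu/4)\,b\leq(1+\alpha\mu)\rho\,b,
\end{align*}
where the last step uses $\alpha\mu\leq1/2$. This closes the induction. Finally, the particular step-size is admissible, because its ratio to $\mu/(64L^2\tau)$ is $\mu^2/(24L^4\tau)<1$.
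\end{proof}

\textbf{Discussion.} The third theorem of~\cite{amh} is the second bound of Theorem~\ref{thm:SC} with the smaller exponent $(k-1)/(6\tau)$, so it follows at once. That paper, like the treatment of delayed gradient descent in~\cite[Section~2]{fj}, expands a squared distance, bounds the resulting perturbation terms, and calls on a general lemma about delayed recursions. Inequality~\eqref{eq:linear} has a single perturbation term and can be solved directly. With the largest step-size allowed by Theorem~\ref{thm:SC}, \texttt{DGDA} reaches $r_k\leq\epsilon$ in $O(\tau(L/\mu)^2\log(r_1/\epsilon))$ iterations. The dependence on the delay is linear, as in~\cite{sa}, whereas it is cubic in~\cite{amh}.

\begin{thebibliography}{99}

\bibitem{amh}
A.~Adibi, A.~Mitra, and H.~Hassani, ``Min-max optimization under delays,'' in \emph{American Control Conference}, 2024. Statements and numbering refer to arXiv:2307.06886.

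\bibitem{korpelevich}
G.~M. Korpelevich, ``The extragradient method for finding saddle points and other problems,'' \emph{Matecon}, vol.~12, pp. 747--756, 1976.

\bibitem{nedic}
A.~Nedi\'c and A.~Ozdaglar, ``Subgradient methods for saddle-point problems,'' \emph{Journal of Optimization Theory and Applications}, vol.~142, no.~1, pp. 205--228, 2009.

\bibitem{sa}
A.~Adibi, N.~Dal~Fabbro, L.~Schenato, S.~Kulkarni, H.~V. Poor, G.~J. Pappas, H.~Hassani, and A.~Mitra, ``Stochastic approximation with delayed updates: Finite-time rates under Markovian sampling,'' in \emph{International Conference on Artificial Intelligence and Statistics}, 2024, arXiv:2402.11800.

\bibitem{fujimoto}
Y.~Fujimoto, K.~Abe, and K.~Ariu, ``Linear convergence in games with delayed feedback via extra prediction,'' arXiv:2602.17486, 2026.

\bibitem{censor}
Y.~Censor and Y.~Shehu, ``Minimax round complexity of delayed first-order methods for monotone variational inequalities,'' arXiv:2612.09460, 2026.

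\bibitem{rockafellar}
R.~T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM Journal on Control and Optimization}, vol.~14, no.~5, pp. 877--898, 1976.

\bibitem{mokhtari}
A.~Mokhtari, A.~Ozdaglar, and S.~Pattathil, ``A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach,'' in \emph{International Conference on Artificial Intelligence and Statistics}, 2020, pp. 1497--1507.

\bibitem{nbb}
A.~Nedi\'c, D.~P. Bertsekas, and V.~S. Borkar, ``Distributed asynchronous incremental subgradient methods,'' \emph{Studies in Computational Mathematics}, vol.~8, pp. 381--407, 2001.

\bibitem{langford}
J.~Langford, A.~J. Smola, and M.~Zinkevich, ``Slow learners are fast,'' in \emph{Advances in Neural Information Processing Systems}, 2009.

\bibitem{faj}
H.~R. Feyzmahdavian, A.~Aytekin, and M.~Johansson, ``A delayed proximal gradient method with linear convergence rate,'' in \emph{IEEE International Workshop on Machine Learning for Signal Processing}, 2014.

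\bibitem{fj}
H.~R. Feyzmahdavian and M.~Johansson, ``Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees,'' arXiv:2109.04522, version of April 2023.

\bibitem{nemirovski}
A.~Nemirovski, ``Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems,'' \emph{SIAM Journal on Optimization}, vol.~15, no.~1, pp. 229--251, 2004.

\end{thebibliography}
\end{document}
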